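# Robust Scatter Estimation without Symmetry or Moments: A Denoising Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scatter matrix of an elliptical distribution can be estimated from $\epsilon$-contaminated data with bias $O(\epsilon)$, in every dimension and without moment assumptions. We determine what remains of this when the symmetry is removed. From the error of optimal Gaussian denoising we construct an affine equivariant scatter functional whose modulus of continuity in total variation is $O(\epsilon\log(1/\epsilon))$, free of the dimension, on a nonparametric class that involves neither symmetry nor moments. We prove that no functional which is Fisher consistent at the Gaussian has a smaller order of modulus on this class. For independent component models with unknown sources, which may be heavy-tailed, discrete or Gaussian, the same bound holds in Frobenius norm. Generative adversarial nets with general generators attain these bounds from finite samples.

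## 1 Introduction

Let $P$ be a distribution on $\mathbb R^p$, and suppose that we observe
$$X_1,\dots,X_n\overset{iid}{\sim}P',\qquad \mathsf{TV}(P',P)\le\epsilon. \tag{1}$$
This contains Huber's contamination model. When $P$ is elliptical, its scatter matrix can be estimated in operator norm at the rate $\sqrt{p/n}+\epsilon$, either by the generative adversarial nets (GANs) of Gao, Yao and Zhu [1] or by matrix depth [2]. The contamination term does not grow with $p$, and no moment of $P$ has to exist. In [1], the step from Gaussian to elliptical data needs a richer generator but no richer discriminator.

Most generators are not elliptical, so one would like to know whether these properties survive without symmetry. Different scatter functionals are then no longer proportional, and the choice of estimand becomes part of the problem. The usual choices do not settle it. The covariance matrix has a dimension-free bias, but this bias is of order $\epsilon^{1-2/k}$ under $k$ bounded moments [3, 4] and does not tend to zero under two. Monotone M-functionals need no moments, but they break down at contamination of order $1/p$ [5, 6]. The guarantees for depth and for the GANs of [1] use the fact that all one-dimensional marginals agree up to location and scale.

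We therefore optimize over the estimand. Let $\mathcal P(K)$ be the distributions which, in suitable linear coordinates, change little under unit translations and have directional quantile ranges of order at most $K$ (Definition 2.2). Let $\ell$ be the relative operator norm distance. Our main result is that for fixed large $K$, small $\epsilon$ and all $p\ge\log(1/\epsilon)$,
$$\inf_V\ \sup_{\substack{P,Q\in\mathcal P(K)\\ \mathsf{TV}(P,Q)\le\epsilon}}\ell\big(V(P),V(Q)\big)\ \asymp\ \epsilon\log(1/\epsilon). \tag{2}$$
The infimum is over all functionals that return the covariance matrix at a Gaussian. Thus removing elliptical symmetry costs exactly one logarithm.

**Main Contributions.**

- We construct an affine equivariant scatter functional that attains (2), and we prove the matching lower bound (Theorems 3.1 and 3.2). No assumption of approximate normality of the one-dimensional marginals can replace the translation condition (Proposition 3.1).
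- For $X=\theta+AU$ with independent coordinates $U_j$, we prove the bound in Frobenius norm (Theorem 4.1). No mean, density or non-Gaussianity of the sources is needed. If the sources are identically distributed, the estimand is a multiple of the usual shape matrix $AA^T$.
- We show that GANs based on smooth proper scoring rules attain these bounds with general generator classes (Theorem 5.1). Unlike in the elliptical case, the discriminator has to change (Proposition 5.1).

These results are statistical, and we give no polynomial-time algorithm. The sample size we need is governed by the size of the generator class. On elliptical models the operator norm bounds of [1, 2] remain sharper.

**Connections to the Literature.** Zhu, Jiao and Jordan [4] extended [1] to nonparametric families with the second moment matrix as the target. Their bias is $\epsilon\log(1/\epsilon)$ for sub-Gaussian tails and larger for heavier tails. Novikov [7] obtained $\epsilon\log(1/\epsilon)$ in Frobenius norm and in polynomial time for high-dimensional elliptical laws. Robust independent component analysis has been studied under moment and non-Gaussianity conditions [8, 9], and for uniform sources [10]. The importance of scatter functionals that respect independence is explained in [11].

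We use several known ideas. Concavity, continuity and derivatives of the denoising error, and its relation to relative entropy, are studied in [12–15]. Comparing two distributions through their common part is the resilience argument of [16], which we apply to the added noise instead of the data. Our comparison of fixed points is standard in nonlinear Perron–Frobenius theory [17]. The lower bound adapts the fingerprinting method from differential privacy [18]; see [19] for sensitivity lower bounds in mean estimation. The finite-sample analysis combines minimum distance estimation [20, 21] and instance noise [22] with the expansion of a scoring rule used in [1].

**Paper Organization.** Section 2 defines the functional and Section 3 establishes (2). Section 4 treats independent component models, and Section 5 treats estimation by GANs. The proofs are in Section 6.

**Notation.** Put $\omega(\epsilon)=\epsilon\log(e/\epsilon)$ for $\epsilon\in[0,1]$ and $\omega(\epsilon)=1$ for $\epsilon>1$. This function is nondecreasing and concave. For positive definite matrices define
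$$\ell(\Sigma,\Gamma)=\|\log(\Sigma^{-1/2}\Gamma\Sigma^{-1/2})\|_{\rm op},\qquad \ell_F(\Sigma,\Gamma)=\|\log(\Sigma^{-1/2}\Gamma\Sigma^{-1/2})\|_F .$$
Both are affine invariant metrics. When $\ell\le1$ they are comparable to the corresponding norms of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}-I$. We write $\preceq$ for the Loewner order, $N_\Gamma=N(0,\Gamma)$, and $Z$ for an independent standard Gaussian vector. All functionals are measurable and take positive definite values, unless they are location functionals. Constants $c,C>0$ never depend on $p$, $n$ or $\epsilon$.

## 2 A Scatter Functional from Denoising

### 2.1 The Denoising Error

For $X\sim P$ and $\Gamma\succ0$, let $Y=X+\Gamma^{1/2}Z$ and
$$M_P(\Gamma)=\mathbb E\,\mathrm{Cov}(X\mid Y)=\mathbb E\,\mathrm{Cov}(\Gamma^{1/2}Z\mid Y).$$
The second expression shows that $0\preceq M_P(\Gamma)\preceq\Gamma$ for every $P$, whatever its tails. Additional noise cannot improve a Bayes estimator, so $M_P$ is monotone in the Loewner order.

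Let $J_P(\Gamma)$ be the Fisher information matrix for location of $P*N_\Gamma$, whose trace determines the optimal Hyvärinen score [23]. The gradient of the log density of $Y$ is $-\Gamma^{-1/2}\mathbb E(Z\mid Y)$, and hence
$$M_P(\Gamma)=\Gamma-\Gamma J_P(\Gamma)\Gamma. \tag{3}$$

### 2.2 The Fixed Point Equation

Fix tuning constants $0<a<b$, and average the denoising error over this window of noise levels:
$$\Phi_P(\Gamma)=\frac1z\int_a^b M_P(t\Gamma)\,\frac{dt}{t^2},\qquad z=\int_a^b\frac{dt}{t(1+t)} .$$

**Definition 2.1.** Let $\gamma>0$. A distribution $P$ is *$\gamma$-regular* if there is $\Sigma\succ0$ with
$$\Phi_P(\Sigma)=\Sigma\qquad\text{and}\qquad \Phi_P(e^s\Sigma)\preceq\big(1-\gamma(s\wedge1)\big)e^s\Sigma\quad\text{for all }s\ge0 .$$
We call $\Sigma=\Sigma_P$ the *denoising scatter* of $P$.

The matrix $\Sigma_P$ is unique, because it is the largest fixed point of $\Phi_P$. Indeed, let $\Gamma$ be a fixed point and let $s$ be minimal with $\Gamma\preceq e^s\Sigma$. If $s>0$, then $\Gamma\preceq\Phi_P(e^s\Sigma)$ contradicts minimality.

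The definition gives the following properties directly. The law of $\theta+AX$ is regular with scatter $A\Sigma_PA^T$ for every invertible $A$. Consequently, at a regular elliptical law $\Sigma_P$ is a multiple of the usual scatter matrix. For $P=N(\theta,\Sigma)$ we have $M_P(t\Sigma)=\frac t{1+t}\Sigma$, so $\Sigma_P=\Sigma$. Finally, a product of $\gamma$-regular laws is $\gamma$-regular with block diagonal scatter.

### 2.3 Examples

Let $\beta>0$ be a small universal constant, fixed in Section 6.2.

**Definition 2.2.** For $K\ge1$, the class $\mathcal P(K)$ consists of the invertible linear images of laws of random vectors $X$ such that

1. $\mathsf{TV}(X+u,X)\le\beta$ whenever $\|u\|\le1$;
2. for every unit vector $v$ there is $c_v$ with $\mathbb P(|v^TX-c_v|>K)\le\beta$.

Every absolutely continuous law lies in some $\mathcal P(K)$. The number $K$ does not depend on $p$ for multivariate $t$ laws with at least one degree of freedom. The same is true for $W+Z$, where $W$ is any random vector with bounded covariance, or merely with bounded directional quantiles. The class also contains full neighborhoods: if $P$ satisfies both conditions with $\beta/2$, then every $Q$ with $\mathsf{TV}(P,Q)\le\beta/4$ lies in $\mathcal P(K)$.

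**Proposition 2.1.** *Let $L=20\log(20K)$ and $[a,b]=[e^{-L},e^L]$. Then every $P\in\mathcal P(K)$ is $\frac1{2L}$-regular.*

The second example allows discrete laws. For $\alpha>0$ and $K>1$, let $\mathcal H(\alpha,K)$ be the set of laws of real random variables $\xi$ with
$$\mathbb P(|\xi|>t)\le Kt^{-\alpha}\ \ (t>0),\qquad \sup_c\mathbb P(|\xi-c|\le1)\le1-1/K .$$
After rescaling, every nondegenerate law with a finite moment of some positive order belongs to such a class.

**Proposition 2.2.** *There are $a,b,\gamma$, depending only on $(\alpha,K)$, such that every $H\in\mathcal H(\alpha,K)$ is $\gamma$-regular with scatter $\sigma_H^2\ge1/a$. Hence, if $A$ is invertible and $U$ has independent coordinates with laws $H_j\in\mathcal H(\alpha,K)$, the law of $\theta+AU$ is $\gamma$-regular with scatter $A\,\mathrm{diag}(\sigma_{H_j}^2)A^T$.*

## 3 The Optimal Modulus of Continuity

### 3.1 Upper and Lower Bounds

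The upper bound holds for a discrepancy weaker than total variation, which will be needed in Section 5. For regular $P$ and $Q$ put
$$\Gamma_{PQ}=\frac a{20}(\Sigma_P+\Sigma_Q),\qquad d(P,Q)=\mathsf{TV}\big(P*N_{\Gamma_{PQ}},\,Q*N_{\Gamma_{PQ}}\big)\le\mathsf{TV}(P,Q).$$

**Theorem 3.1.** *There is a universal constant $C$ such that any two $\gamma$-regular distributions satisfy*
$$\ell(\Sigma_P,\Sigma_Q)\wedge1\le\frac{C\log(b/a)}{\gamma z}\,\omega\big(d(P,Q)\big).$$
*In particular, with the window of Proposition 2.1 and another universal $C$,*
$$\ell(\Sigma_P,\Sigma_Q)\wedge1\le C\log(2K)\,\omega\big(\mathsf{TV}(P,Q)\big)\qquad\text{for all }P,Q\in\mathcal P(K).$$

Because $\mathcal P(K)$ contains full neighborhoods, the functional can be evaluated at the contaminated law itself. Any estimate of $P'$ that is accurate in total variation therefore gives an accurate scatter matrix, even if it reproduces the outliers.

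The next theorem shows that the logarithm is not a defect of our construction. It does not assume equivariance.

**Theorem 3.2.** *There are universal constants $K_0,\epsilon_0,c>0$ with the following property. Let $K\ge K_0$, $0<\epsilon\le\epsilon_0$ and $p\ge\log(1/\epsilon)$. Every functional $V$ on $\mathcal P(K)$ with $V(N_\Sigma)=\Sigma$ for all $\Sigma\succ0$ satisfies*
$$\sup\big\{\ell(V(P),V(Q)):P,Q\in\mathcal P(K),\ \mathsf{TV}(P,Q)\le\epsilon\big\}\ge c\,\epsilon\log(1/\epsilon).$$

Together the two theorems give (2). If $\mathsf{TV}(P,Q)\le\epsilon$, then data from $P$ satisfy (1) for both $P$ and $Q$. Hence, however scatter is defined and however large $n$ is, the minimax error over $\mathcal P(K)$ is at least of order $\epsilon\log(1/\epsilon)$.

### 3.2 Two Obstructions

The translation condition in Definition 2.2 concerns the joint law. It cannot be replaced by the assumption that all one-dimensional marginals are nearly Gaussian. Let $\mathcal B(\rho)$ be the set of laws that give every halfspace a probability within $\rho$ of its $N_I$-probability. Let $\mathcal K(\rho)$ be the set of their invertible affine images.

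**Proposition 3.1.** *For every $\rho>0$ there is $c>0$ such that the following holds for all large $p$. For every affine equivariant functional $V$ on $\mathcal K(\rho)$, there are $P,Q\in\mathcal K(\rho)$ with $\mathsf{TV}(P,Q)\le1/p$ and $\ell(V(P),V(Q))\ge c$.*

Theorem 3.1 also has no analogue for location. For $s\in\{\pm1\}^p$, the mixture $\frac1p\sum_jN(\sqrt p\,s_je_j,I)$ lies in $\mathcal P(K_0)$ (see Section 6.3). Its centers form a regular simplex, and its mean is the only point fixed by all its symmetries. A location functional that is equivariant under isometries must therefore return the mean (compare [24]). Changing one sign costs at most $\epsilon=1/p$ in total variation and moves the mean by $2\sqrt\epsilon$.

## 4 Independent Component Models

Call $P$ a *$\gamma$-regular independent component law* if it is the law of $\theta+AU$, where $A$ is invertible and the coordinates of $U$ are independent and $\gamma$-regular. Proposition 2.2 supplies such laws. For them, the factor $\sqrt p$ between the operator norm and the Frobenius norm can be removed.

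**Theorem 4.1.** *There are $c,C>0$, depending only on $(a,b,\gamma)$, such that any two $\gamma$-regular independent component laws with $d(P,Q)\le c$ satisfy*
$$\ell_F(\Sigma_P,\Sigma_Q)\le C\,\omega\big(d(P,Q)\big).$$

The two laws may have different sources and unrelated mixing matrices. The bound is uniform over nearly Gaussian sources, for which $A$ itself cannot be recovered.

One special case does not mention the new functional. Let $U$ and $U'$ each have i.i.d. coordinates with a law in $\mathcal H(\alpha,K)$, and let $A$ be invertible. If $\mathsf{TV}(\theta+AU,U')\le\epsilon\le c$, then for some $\lambda>0$,
$$\|\lambda AA^T-I\|_F\le C\epsilon\log(1/\epsilon).$$
This includes Cauchy and Bernoulli coordinates.

## 5 GANs with General Generators

Let $S$ be a proper scoring rule with Savage representation $S(t,1)=G(t)+(1-t)G'(t)$ and $S(t,0)=G(t)-tG'(t)$. We assume that $G$ is three times continuously differentiable near $1/2$ and that $G''(1/2)>0$. Constants in this section may depend on $S$. Following [1], consider a generator class $\mathcal Q$, discriminator classes $\mathcal T_Q$, and
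$$\widehat Q\in\mathop{\rm argmin}_{Q\in\mathcal Q}D_n(Q),\qquad D_n(Q)=\sup_{T\in\mathcal T_Q}\Big[\frac1n\sum_{i=1}^nS(T(X_i),1)+\mathbb E_QS(T(X),0)\Big]. \tag{4}$$
The estimator of scatter is $\widehat\Sigma=\Sigma_{\widehat Q}$.

### 5.1 Insufficient Discriminators

The deep discriminators of [1] are built as follows. The class $\mathcal G^1$ consists of the functions $\psi(u^Tx+c)$, where $\psi$ is the sigmoid or the ramp. The class $\mathcal G^{l+1}$ consists of the functions $\mathsf{ReLU}(\sum_hv_hg_h)$ with $\|v\|_1\le B$ and $g_h\in\mathcal G^l$. A discriminator with $q$ hidden layers is $\mathsf{sigmoid}(\sum_jw_jg_j)$ with $\|w\|_1\le\kappa$ and $g_j\in\mathcal G^q$.

**Proposition 5.1.** *Use these discriminators in (4), with $\kappa B^{q-1}$ sufficiently small. Let $U$ have $p\ge2$ i.i.d. standard Cauchy coordinates, let $A=I+p^{-1/2}\mathbf 1e_1^T$, and let $P,Q$ be the laws of $U,AU$. Then $AA^T$ has condition number at least $2$, but for every data set*
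$$|D_n(P)-D_n(Q)|\le C\kappa B^{q-1}p^{-1/4}.$$

The analysis of [1] applies to any generator whose objective exceeds that of the truth by $O(\kappa\epsilon)$. For bounded $B$ and $q$, and $p\ge\epsilon^{-4}$, a generator with the wrong shape meets this requirement. So that analysis cannot be extended to independent components by enlarging the generator alone.

### 5.2 Sufficient Discriminators

Let $\mathcal Q$ be a finite set of $\gamma$-regular laws, for example a net in a larger model. For $Q',Q\in\mathcal Q$ put $\Gamma=\Gamma_{Q'Q}$, and let $E_{Q',Q}$ be the set where the density of $Q'*N_\Gamma$ exceeds that of $Q*N_\Gamma$. Define
$$f_{Q',Q}(x)=\mathbb P\big(x+\Gamma^{1/2}Z\in E_{Q',Q}\big),\qquad \mathcal T_Q=\{\mathsf{sigmoid}(\kappa f_{Q',Q}):Q'\in\mathcal Q\}, \tag{5}$$
where $\kappa>0$. These are likelihood ratio classifiers applied to a noisy input. We measure the approximation error of $\mathcal Q$ by
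$$\eta=\min_{Q\in\mathcal Q}\mathsf{TV}\big(P*N_{a\Sigma_Q/20},\,Q*N_{a\Sigma_Q/20}\big).$$

**Theorem 5.1.** *Let $P$ be $\gamma$-regular, let the data follow (1), and use (4) with the discriminators (5). Suppose that*
$$\rho=\epsilon+\eta+\kappa+\sqrt{\frac{\log|\mathcal Q|}n}\le c .$$
*Then $\ell(\widehat\Sigma,\Sigma_P)\le C\omega(\rho)$ with probability at least $1-2e^{-n\rho^2}$. If $P$ and all members of $\mathcal Q$ are $\gamma$-regular independent component laws, the same bound holds for $\ell_F$. The constants depend only on $(a,b,\gamma,S)$.*

The proof also covers an adversary who inspects a sample from $P$ and replaces $\epsilon n$ of its points. In both corollaries below we assume $\kappa\le\epsilon\le c$, and the conclusion holds with probability at least $1-2e^{-n\epsilon^2}$ for every $P$ in the model. Since $\epsilon$ is only an upper bound on the contamination, it may be increased to meet the condition on $n$.

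**Corollary 5.1 (Latent variable generators).** *Consider the laws of $g_w(U)+Z$, where $U$ is a latent input and $w\in\mathcal W\subset[-1,1]^D$. Assume $\mathrm{Cov}(g_w(U))\preceq K_1I$ and $\mathbb E\|g_w(U)-g_{w'}(U)\|\le\Lambda\|w-w'\|_\infty$ with $\Lambda\ge1$. For a suitable net $\mathcal Q$,*
$$n\ge\frac{D\log(\Lambda/\epsilon)}{\epsilon^2}\quad\text{implies}\quad\ell(\widehat\Sigma,\Sigma_P)\le C\epsilon\log(1/\epsilon).$$
*The window and the constants depend only on $K_1$ and $S$.*

Here $g_w$ may be a neural network of any depth.

**Corollary 5.2 (Independent components).** *Consider the laws of $\theta+AU$ with $\|\theta\|,\|A\|_{\rm op},\|A^{-1}\|_{\rm op}\le\Lambda$ and independent sources with unknown laws in $\mathcal H\subset\mathcal H(\alpha,K)$. Let $R\ge1$ satisfy $H([-R,R])\ge1-\epsilon/p$ for all $H\in\mathcal H$. For a suitable net $\mathcal Q$,*
$$n\ge\frac{p^2+pR}{\epsilon^2}\log^2\frac{p\Lambda R}\epsilon\quad\text{implies}\quad\ell_F(\widehat\Sigma,\Sigma_P)\le C\epsilon\log(1/\epsilon).$$
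*In the submodel with identically distributed sources, $pR$ may be replaced by $R$. The constants depend only on $(\alpha,K,S)$.*

One can always take $R=(Kp/\epsilon)^{1/\alpha}$, and $R$ is logarithmic for exponential tails. Already for Gaussian data, an error of order $\epsilon$ is unavoidable [2], and Frobenius error $\delta$ needs $n\gtrsim p^2/\delta^2$. So the error in Corollary 5.2 is optimal up to a logarithm. The sample size is optimal up to logarithms when $R\lesssim p$, or when $R\lesssim p^2$ in the i.i.d. case. We do not know whether the logarithm in the error is necessary for independent component models.

## 6 Proofs

### 6.1 Some Lemmas

The following three lemmas are proved in Section 6.6.

**Lemma 6.1.** *There is a universal $C_0\ge1$ such that for all $P,Q$ and $\Gamma\succ0$, with $\epsilon=\mathsf{TV}(P,Q)$,*
$$\pm\big(M_P(\Gamma)-M_Q(\Gamma)\big)\preceq C_0\omega(\epsilon)\Gamma,\qquad \pm\big(J_P(\Gamma)-J_Q(\Gamma)\big)\preceq C_0\omega(\epsilon)\Gamma^{-1}.$$
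*If $0\preceq\Gamma_0\preceq\Gamma/2$, both bounds hold with constant $2C_0$ and $\epsilon=\mathsf{TV}(P*N_{\Gamma_0},Q*N_{\Gamma_0})$. Moreover, $M_P(\Gamma)$ is continuous in $\Gamma$.*

**Lemma 6.2.** *Let $R$ be any distribution, and for $t\in(0,\infty)^p$ let $r$ be the density of $R*N_{\mathrm{diag}(t)}$. Then $J_R(\mathrm{diag}(t))_{ii}$ is continuously differentiable in $t$, and*
$$\frac{\partial}{\partial t_j}J_R(\mathrm{diag}(t))_{ii}=-\int r\,(\partial_i\partial_j\log r)^2 .$$
*When $p=1$, the function $\tau\mapsto e^{-\tau}M_R(e^\tau)$ is $5$-Lipschitz.*

**Lemma 6.3.** *Let $P$ have independent coordinates in some orthonormal basis. Let $R\le P/(1-\epsilon)$ be a distribution, where $\epsilon\le1/2$. For $0<t_0<t_1$,*
$$\int_{t_0}^{t_1}\|J_R(tI)-J_P(tI)\|_F\,dt\le C\big(1+\log(t_1/t_0)\big)\,\omega(\epsilon).$$

We write $\mu_P(\Gamma;v)=v^TM_P(\Gamma)v/(v^T\Gamma v)\in[0,1]$. A change of variables gives
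$$\frac{v^T\Phi_P(e^s\Gamma)v}{e^s\,v^T\Gamma v}=\frac1z\int_{s+\log a}^{s+\log b}\mu_P(e^\tau\Gamma;v)\,d\tau. \tag{6}$$

### 6.2 Proofs of Proposition 2.1 and Proposition 2.2

*Proof of Proposition 2.1.* Fix $\beta$ so that $C_0\omega(2\beta)\le1/20$. Work in the coordinates of Definition 2.2, and let $v$ be a unit vector.

Suppose $\Gamma\succeq20K^2I$. Conditioning $P$ on $|v^TX-c_v|\le K$ gives a law $Q$ with $\mathsf{TV}(P,Q)\le\beta$ and $v^TM_Q(\Gamma)v\le K^2$. Lemma 6.1 gives $\mu_P(\Gamma;v)\le0.1$.

Suppose $\Gamma\preceq I/20$. Put $u=\Gamma v/\|\Gamma v\|$, and let $Q$ be the law of $X+\zeta u$ with an independent $\zeta\sim N(0,1)$. Then $\mathsf{TV}(P,Q)\le\beta\,\mathbb E\lceil|\zeta|\rceil\le2\beta$. The derivative of the log density of $Q*N_\Gamma$ in direction $u$ is $-\mathbb E(\zeta\mid Y)$, so $u^TJ_Q(\Gamma)u\le1$. By (3),
$$1-\mu_Q(\Gamma;v)\le\frac{\|\Gamma v\|^2}{v^T\Gamma v}\le\frac1{20}.$$
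Lemma 6.1 gives $\mu_P(\Gamma;v)\ge0.9$.

Since $20K=e^{L/20}$, we may rescale $X$ so that for all $v$,
$$\mu_P(\Gamma;v)\ge0.9\ \text{ if }\Gamma\preceq e^{-L/20}I,\qquad \mu_P(\Gamma;v)\le0.1\ \text{ if }\Gamma\succeq e^{L/20}I .$$
For our window $z=L$. Apply (6) with $\Gamma=I$. Its right side is at most $0.8+0.1\cdot1.2<1$ at $s=L/4$, and at least $0.9\cdot1.2>1$ at $s=-L/4$. Thus
$$\Phi_P(e^{L/4}I)\preceq e^{L/4}I,\qquad\Phi_P(e^{-L/4}I)\succeq e^{-L/4}I .$$
As $\Phi_P$ is monotone and continuous, its iterates from $e^{L/4}I$ decrease to a fixed point $\Sigma$ with $e^{-L/4}I\preceq\Sigma\preceq e^{L/4}I$.

It follows that $\mu_P(e^\tau\Sigma;v)$ is at least $0.9$ for $\tau\le-0.3L$ and at most $0.1$ for $\tau\ge0.3L$. Now apply (6) with $\Gamma=\Sigma$. Its right side equals $1$ at $s=0$ and has derivative at most $-0.8/L$ on $[0,0.7L]$. For $s\ge0.7L$ it is at most $0.6+0.2=0.8$. This gives regularity with $\gamma=1/(2L)$. ∎

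*Proof of Proposition 2.2.* Put $\mu(t)=M_H(t)/t$. Compare $H$ with its conditional law on $[-t^{1/4},t^{1/4}]$. Lemma 6.1 gives, for $t\ge1$,
$$\mu(t)\le t^{-1/2}+C_0\omega(Kt^{-\alpha/4})\le C_1t^{-\alpha'},\qquad\alpha'=\tfrac12\wedge\tfrac\alpha5 .$$
Let $\phi$ be the standard normal density, and let $\xi,\xi'\sim H$ be independent. Since $H*\phi\le1$,
$$M_H(1)=\frac12\,\mathbb E\int\frac{(\xi-\xi')^2\phi(y-\xi)\phi(y-\xi')}{(H*\phi)(y)}\,dy\ge c\,\mathbb E\big[(\xi-\xi')^2e^{-(\xi-\xi')^2/4}\big].$$
For some $C_2=C_2(\alpha,K)$, the event $1<|\xi-\xi'|\le C_2$ has probability at least $1/(2K)$. Hence $M_H(1)\ge c_1$ for some $c_1=c_1(\alpha,K)\in(0,1]$. By monotonicity, $\mu(t)\ge c_1/t$ for $t\ge1$.

Choose constants in the following order. Put $a=4/c_1$. Take $x_1\ge1$ with $\int_{x_1}^\infty C_1t^{-1-\alpha'}dt\le1/(8a)$. Take $D\ge2$ with $C_1D^{-\alpha'}\le\gamma:=c_1/(2x_1)$, and put $b=Da$. Then $1/(4a)\le z\le1/a$.

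Let $F(x)=\int_x^{Dx}\mu(t)\,dt/t$, so that $\Phi_H(\lambda)/\lambda=F(a\lambda)/z$. We have $F(1)\ge c_1/2>z$, and $F(x)\le z/2$ for $x\ge x_1$. On $[1,x_1]$,
$$xF'(x)=\mu(Dx)-\mu(x)\le-\gamma .$$
So $F(x^*)=z$ for some $x^*\in[1,x_1]$. Since $z\le1$ and $\gamma\le1/2$, the law $H$ is $\gamma$-regular with scatter $x^*/a$. The last assertion follows from the product and equivariance properties in Section 2.2. ∎

### 6.3 Proofs of Theorem 3.1, Theorem 3.2 and Proposition 3.1

*Proof of Theorem 3.1.* Let $s=\ell(\Sigma_P,\Sigma_Q)$. After exchanging $P$ and $Q$ if necessary, $s$ is the smallest number with $\Sigma_Q\preceq\Gamma:=e^s\Sigma_P$. Also $\Sigma_P\preceq\Gamma$, so $\Gamma_{PQ}\preceq t\Gamma/2$ for all $t\ge a$. Put $\delta=2C_0z^{-1}\log(b/a)\,\omega(d(P,Q))$. Monotonicity, Lemma 6.1 and regularity give, in this order,
$$\Sigma_Q=\Phi_Q(\Sigma_Q)\preceq\Phi_Q(\Gamma)\preceq\Phi_P(\Gamma)+\delta\Gamma\preceq\big(1-\gamma(s\wedge1)+\delta\big)\Gamma .$$
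Minimality of $s$ forces $\gamma(s\wedge1)\le\delta$. For the window of Proposition 2.1, $\log(b/a)/(\gamma z)=4L$. ∎

*Proof of Theorem 3.2.* The idea is to turn $V$ into an accurate estimator of a Gaussian covariance, and then show that such an estimator must react to single observations.

Let $\mathcal C$ be the convex set of laws $\nu*N_I$ with $\int xx^Td\nu\preceq4I$. Rescaling by $1/\beta$ and using Chebyshev's inequality shows that $\mathcal C\subset\mathcal P(K_0)$ for $K_0=(5/\beta^3)^{1/2}$. Let $\delta$ be the supremum in the theorem. Put $n=\lceil1/\epsilon\rceil$ and $k=\lfloor\frac12\log n\rfloor\le p$. It suffices to show $\delta\ge ck/n$ for large $n$, so assume $\delta\le k/n$. Subdividing the segment between two laws gives
$$\ell(V(P),V(Q))\le\delta\big(1+n\,\mathsf{TV}(P,Q)\big),\qquad P,Q\in\mathcal C. \tag{7}$$

*Step 1: an estimator.* Regard $\mathbb R^k$ as a coordinate subspace of $\mathbb R^p$. For $x=(x_1,\dots,x_n)\in(\mathbb R^k)^n$ put $P_x=\frac1n\sum_iN(x_i,I_p)$. Call $x$ good if $P_x\in\mathcal C$ and $\|V(P_x)\|_{\rm op}\le4$. Let $F(x)$ be the upper left $k\times k$ block of $V(P_x)-I$ if $x$ is good, and $F(x)=0$ otherwise. Then $\|F\|_{\rm op}\le3$. If $x$ and $x'$ are good and differ in one point, then $\mathsf{TV}(P_x,P_{x'})\le\epsilon$, so
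$$\|F(x)-F(x')\|_{\rm op}\le4(e^\delta-1)\le8\delta. \tag{8}$$

*Step 2: accuracy.* Let the $x_i$ be i.i.d. $N(0,\Theta^{-1})$ with $\|\Theta-I_k\|_{\rm op}\le1/2$. The mean of $P_x$ is $N_\Sigma\in\mathcal C$, where $\Sigma=I_p+(\Theta^{-1}\oplus0)\preceq3I$. With $\phi$ the standard normal density on $\mathbb R^k$, a Gaussian integral gives
$$\mathbb E\,\mathsf{TV}(P_x,N_\Sigma)\le\int\sqrt{\frac{\mathbb E\phi(y-x_1)^2}n}\,dy=\frac{\det(I+2\Theta^{-1})^{1/4}}{\sqrt n}\le\frac{5^{k/4}}{\sqrt n}\le n^{-1/4}.$$
By McDiarmid's inequality, $\mathsf{TV}(P_x,N_\Sigma)\le2n^{-1/4}$ except with probability $e^{-2\sqrt n}$. By the standard bound on the norm of a Gaussian matrix, $P_x\in\mathcal C$ except with probability $e^{-cn}$. On these two events, (7) gives $\ell(V(P_x),\Sigma)\le3kn^{-1/4}$. So for large $n$, the sample is good with probability at least $1-e^{-\sqrt n}$, and $h(\Theta)=\mathbb E_\Theta F$ satisfies
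$$\|h(\Theta)-\Theta^{-1}\|_{\rm op}\le Ckn^{-1/4}. \tag{9}$$

*Step 3: sensitivity.* Let $B_1,\dots,B_m$ be an orthonormal basis of the symmetric $k\times k$ matrices, where $m=k(k+1)/2$. Write $\mathrm{div}\,h=\sum_j\langle B_j,\partial_{B_j}h\rangle$. Let $x^{(i)}$ be $x$ with $x_i$ replaced by an independent copy. Differentiating the Gaussian density gives
$$\mathrm{div}\,h=\frac12\sum_{i=1}^n\mathbb E\big\langle F(x),\Theta^{-1}-x_ix_i^T\big\rangle=\frac12\sum_{i=1}^n\mathbb E\big\langle F(x)-F(x^{(i)}),\Theta^{-1}-x_ix_i^T\big\rangle .$$
The trace norm of $\Theta^{-1}-x_ix_i^T$ has second moment $O(k^2)$. By (8) and the Cauchy–Schwarz inequality,
$$|\mathrm{div}\,h|\le Cnk\big(\delta+e^{-\sqrt n/2}\big).$$
On the other hand,
$$\mathrm{div}\,\Theta^{-1}=-\sum_j\mathrm{tr}(B_j\Theta^{-1}B_j\Theta^{-1})\le-\tfrac49m .$$
Average over the cube $\Theta=I+\sum_jt_jB_j$ with $|t_j|\le1/(2k)$, on which $\|\Theta-I\|_F\le1/2$. Integrating the $j$th term of the divergence in $t_j$ and using (9), we find that the average of $\mathrm{div}(h-\Theta^{-1})$ is $O(k^5n^{-1/4})=o(1)$. Therefore $\frac49m\le Cnk\delta+o(1)$, which gives $\delta\ge ck/n$. ∎

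*Proof of Proposition 3.1.* By equivariance $V(N_I)$ is a multiple of $I$, and we normalize it to be $I$. Let $\delta$ be the supremum of $\ell(V(P),V(Q))$ over pairs in $\mathcal K(\rho)$ with $\mathsf{TV}(P,Q)\le1/p$. We may assume that $\delta$ is finite. Let $n=C_\rho p$ for a large integer $C_\rho\ge10$. Since $\mathcal B(\rho)$ is convex, subdividing segments gives $\ell(V(P),I)\le n\delta$ on $\mathcal B(\rho)$.

Let $x_0,\dots,x_n$ be i.i.d. $N_I$, and write $x=(x_1,\dots,x_n)$. Put $W=\frac1n\sum_{i\ge1}x_ix_i^T$ and $y_i=W^{-1/2}x_i$. Then $y=(y_1,\dots,y_n)$ is independent of $W$, and $\mathbb EW^{-1}=\frac n{n-p-1}I$. Let $\chi(x)$ indicate that the empirical law of $y$ lies in $\mathcal B(\rho)$. The VC inequality for halfspaces and the concentration of $W$ give $\mathbb P(\chi=0)\le Ce^{-c_\rho n}$.

When $\chi=1$, the values of $V$ at the empirical laws of $x$ and $y$ satisfy $V_x=W^{1/2}V_yW^{1/2}$. Put $\tau=\mathbb E[\chi\,\mathrm{tr}V_y^{-1}]$, which is at least $pe^{-n\delta}/2$ for large $p$. Exchangeability and independence give, respectively,
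$$\mathbb E[\chi(x)\,x_1^TV_x^{-1}x_1]=\tau,\qquad\mathbb E[\chi(x)\,x_0^TV_x^{-1}x_0]=\frac n{n-p-1}\,\tau .$$
Let $x'$ be $x$ with $x_1$ replaced by $x_0$. If $\chi(x)=\chi(x')=1$, then $V_x^{-1}\preceq e^\delta V_{x'}^{-1}$. If only $\chi(x)=1$, use $V_x^{-1}\preceq e^{n\delta}W^{-1}$. The variable $x_0^TW^{-1}x_0$ is distributed as $n\chi_p^2/\chi^2_{n-p+1}$, a ratio of independent chi-squared variables, so its second moment is $O(p^2)$. By the Cauchy–Schwarz inequality,
$$\frac n{n-p-1}\le e^\delta+Ce^{2n\delta-c_\rho n/2}.$$
Thus either $\delta\ge c_\rho/8$, or $e^\delta\ge1+1/C_\rho-o(1)$. ∎

### 6.4 Proof of Theorem 4.1

Write $\epsilon=d(P,Q)$. By affine invariance we may assume $\Sigma_P=I$ and $\Sigma_Q=\mathrm{diag}(e^{\delta_i})$, and we must bound $\|\delta\|$. Theorem 3.1 gives $\|\delta\|_\infty\le C\omega(\epsilon)\le1/10$. Hence $\Gamma_0=\Gamma_{PQ}$ is diagonal and $\Gamma_0\preceq\frac a9I$. Let
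$$R=\frac{(P*N_{\Gamma_0})\wedge(Q*N_{\Gamma_0})}{1-\epsilon}$$
be the normalized common part of the smoothed laws. For $u\in\mathbb R^p$ with all $e^{u_i}>a/2$, put
$$\Gamma_u=\mathrm{diag}(e^{u_i}),\qquad g_i(u)=e^{u_i}J_R(\Gamma_u-\Gamma_0)_{ii}.$$
Write $\tau_0=\log a$ and $\tau_1=\log b$.

*Step 1: a convexity inequality.* By Lemma 6.2, $\partial_jg_i=g_i\mathbb I\{i=j\}-w_{ij}$, where $w_{ij}=w_{ji}\ge0$. Therefore
$$\sum_{i,j}\delta_i\delta_j\,\partial_jg_i=\sum_i\delta_i^2\sum_j\partial_jg_i+\frac12\sum_{i,j}w_{ij}(\delta_i-\delta_j)^2\ge\sum_i\delta_i^2\sum_j\partial_jg_i .$$
At $u=\tau\mathbf 1+s\delta$, the left side is the $s$-derivative of $\sum_i\delta_ig_i$, and the right side is the $\tau$-derivative of $\sum_i\delta_i^2g_i$. Integrating over $s\in[0,1]$ and $\tau\in[\tau_0,\tau_1]$ gives
$$\sum_i\delta_i\int_{\tau_0}^{\tau_1}\big[g_i(\tau\mathbf 1+\delta)-g_i(\tau\mathbf 1)\big]d\tau\ \ge\ \sum_i\delta_i^2\int_0^1\big[g_i(\tau_1\mathbf 1+s\delta)-g_i(\tau_0\mathbf 1+s\delta)\big]ds. \tag{10}$$

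*Step 2: the right side of (10).* We have $\mathsf{TV}(R,P*N_{\Gamma_0})\le\epsilon$ and $\Gamma_u-\Gamma_0\succeq\Gamma_u/2$. Lemma 6.1 and (3) give
$$|g_i(u)-1+\mu_P(\Gamma_u;e_i)|\le2C_0\omega(\epsilon).$$
If $\|u-\tau\mathbf 1\|_\infty\le h:=\|\delta\|_\infty$, then monotonicity of $M_P$ gives
$$e^{-2h}\mu_P(e^{\tau-h}I;e_i)\le\mu_P(\Gamma_u;e_i)\le e^{2h}\mu_P(e^{\tau+h}I;e_i).$$
Since $\Sigma_P=I$, the columns of the mixing matrix of $P$ are orthogonal. So $P$ has independent coordinates in an orthonormal basis, and $M_P(tI)$ is diagonal in that basis for every $t$. By Lemma 6.2, $\tau\mapsto\mu_P(e^\tau I;e_i)$ is $5$-Lipschitz. Consequently, for $s\in[0,1]$,
$$g_i(\tau\mathbf 1+s\delta)=1-\mu_P(e^\tau I;e_i)+O(\omega(\epsilon)).$$
Differentiating (6) at $s=0$ and using regularity gives $\mu_P(aI;e_i)-\mu_P(bI;e_i)\ge\gamma z$. For small $\epsilon$, the right side of (10) is therefore at least $\frac12\gamma z\|\delta\|^2$.

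*Step 3: the left side of (10).* The law $P_1=P*N_{aI/2}$ has independent coordinates in an orthonormal basis. The law $R_1=R*N_{aI/2-\Gamma_0}$ satisfies $R_1\le P_1/(1-\epsilon)$. Lemma 6.3 for this pair, on the interval $[a/2,b-a/2]$, gives
$$\int_a^b\|J_R(tI-\Gamma_0)-J_P(tI)\|_F\,dt\le C\omega(\epsilon).$$
By (3) and $\Phi_P(I)=I$, we have $\int_a^bJ_P(tI)\,dt=\lambda I$ with $\lambda=\log(b/a)-z$. Taking diagonal entries and substituting $t=e^\tau$, we obtain
$$\Big\|\int_{\tau_0}^{\tau_1}g(\tau\mathbf 1)\,d\tau-\lambda\mathbf 1\Big\|\le C\omega(\epsilon).$$
The same argument applies to $Q$ after the diagonal change of variables $x\mapsto\Sigma_Q^{-1/2}x$, because $\Gamma_0\preceq\frac a2\Sigma_Q$. It gives the same bound, with the same $\lambda$, for $\int g(\tau\mathbf 1+\delta)\,d\tau$. So the left side of (10) is at most $C\omega(\epsilon)\|\delta\|$.

Steps 2 and 3 give $\|\delta\|\le C\omega(\epsilon)$. ∎

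### 6.5 Proofs of the Results in Section 5

*Proof of Proposition 5.1.* We have $\|Ae_1\|^2\ge2$ and $\|Ae_2\|=1$, which gives the claim about the condition number. If $\|u\|_1=1$, then $u^TU$ is standard Cauchy and $|u^TAU-u^TU|\le p^{-1/2}|U_1|$. So any threshold $t$ separates $u^TAU$ from $u^TU$ with probability at most
$$\mathbb P(|u^TU-t|\le p^{-1/4})+\mathbb P(|U_1|>p^{1/4})\le2p^{-1/4}.$$
By scaling, the bound on the separation probability holds for every $u$. The sigmoid and the ramp are mixtures of threshold functions, so $\mathbb E|g(AU)-g(U)|\le2p^{-1/4}$ for $g\in\mathcal G^1$. Each further layer multiplies this bound by at most $B$. The input of the final sigmoid is bounded by $\kappa B^{q-1}$, and $S(\mathsf{sigmoid}(\cdot),0)$ is Lipschitz on that range. Hence the generator terms in (4) for $P$ and $Q$ differ by at most $C\kappa B^{q-1}p^{-1/4}$, uniformly in $T$. ∎

*Proof of Theorem 5.1.* Let $\mathbb P_n$ be the empirical law. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-n\rho^2}$ all functions $f$ in (5) satisfy
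$$|\mathbb P_nf-Pf|\le2\rho+\epsilon\le3\rho .$$
Let $Q_0$ attain the minimum that defines $\eta$. For every regular $Q$ we have $\Gamma_{QQ_0}\succeq\frac a{20}\Sigma_{Q_0}$, and further smoothing does not increase total variation. So $d(P,Q_0)\le\eta$, and $|\mathbb P_nf-Q_0f|\le4\rho$ whenever $f$ is $f_{Q,Q_0}$ or $f_{Q_0,Q}$.

We have $\partial_tS(t,1)=(1-t)G''(t)$ and $\partial_tS(t,0)=-tG''(t)$. A Taylor expansion gives, uniformly in $Q$,
$$D_n(Q)=2G(1/2)+\frac{G''(1/2)}8\,\kappa\,\Delta(Q)+O(\kappa^2),\qquad\Delta(Q)=\max_{Q'\in\mathcal Q}\big(\mathbb P_nf_{Q',Q}-Qf_{Q',Q}\big).$$
Therefore $\Delta(\widehat Q)\le\Delta(Q_0)+C\kappa\le C\rho$. For $f=f_{Q_0,\widehat Q}$ it follows that
$$d(Q_0,\widehat Q)=Q_0f-\widehat Qf\le4\rho+\Delta(\widehat Q)\le C\rho .$$
Apply Theorem 3.1, or Theorem 4.1, to the pairs $(P,Q_0)$ and $(Q_0,\widehat Q)$, and use the triangle inequality. ∎

*Proof of Corollary 5.1.* After rescaling by $1/\beta$, Chebyshev's inequality places the model in $\mathcal P(K)$ with $K^2=(1+K_1)/\beta^3$. Conditioning on $U$ shows that the laws with parameters $w$ and $w'$ are within $\Lambda\|w-w'\|_\infty$ in total variation. Take one parameter from each grid cube of side $\epsilon/\Lambda$ that meets $\mathcal W$. Then $\eta\le\epsilon$ and $\log|\mathcal Q|\le D\log(3\Lambda/\epsilon)$. Theorem 5.1 applies with $\epsilon\le\rho\le C\epsilon$. ∎

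*Proof of Corollary 5.2.* Put $\sigma^2=1/20$. Cover $[-R,R]$ by $O(R)$ disjoint intervals $I_l$ of length $\sigma$ with centers $c_l$. Define the local moments
$$m_{lk}(H)=\int_{I_l}\Big(\frac{x-c_l}\sigma\Big)^kdH(x).$$
Partition the model into cells by rounding two sets of numbers. The entries of $\theta$ and $A$ are rounded to precision $\epsilon/(p^2\Lambda R)$. The moments $m_{lk}(H_j)$ with $0\le k\le C\log(p/\epsilon)$ are rounded to precision $\epsilon/(pR)$. Let $\mathcal Q$ contain one law from each nonempty cell. Then
$$\log|\mathcal Q|\le C(p^2+pR)\log^2(p\Lambda R/\epsilon),$$
with $R$ in place of $pR$ for identically distributed sources.

Let $Q_0$, with parameters $(\theta_0,A_0,(H_{0j}))$, represent the cell of $P$. Proposition 2.2 gives $\frac a{20}\Sigma_{Q_0}\succeq\sigma^2A_0A_0^T$, so it suffices to compare the two laws after adding the noise $\sigma A_0Z$.

The event $\|U\|_\infty\le R$ has probability at least $1-\epsilon$. On this event, $\|A_0^{-1}(\theta-\theta_0+(A-A_0)U)\|\le2\epsilon$. Replacing $(\theta,A)$ by $(\theta_0,A_0)$ thus changes the smoothed law by at most $C\epsilon$.

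It remains to replace the sources. The orthonormal Hermite polynomials $h_k$ satisfy $\phi(y-x)=\phi(y)\sum_kx^kh_k(y)/\sqrt{k!}$ and $\int|h_k|\phi\le1$. Applying this on each interval gives
$$\mathsf{TV}(H_j*N_{\sigma^2},H_{0j}*N_{\sigma^2})\le\frac\epsilon p+\sum_l\sum_{k\ge0}\frac{|m_{lk}(H_j)-m_{lk}(H_{0j})|}{\sqrt{k!}}\le\frac{C\epsilon}p .$$
For the orders $k$ that were not rounded, we used $\sum_l|m_{lk}(H)|\le1$. Summing over $j$ gives $\eta\le C\epsilon$, and Theorem 5.1 applies. ∎

### 6.6 Proofs of Auxiliary Lemmas

We use one elementary bound twice. If $\mathbb Ee^{|\xi|/\lambda}\le2$, $0\le w\le1$ and $\mathbb Ew\le\epsilon$, then Jensen's inequality under the weight $w/\mathbb Ew$ gives
$$\mathbb E\,w|\xi|\le\lambda\,\mathbb Ew\,\log(2/\mathbb Ew)\le\lambda\,\omega(\epsilon). \tag{11}$$

*Proof of Lemma 6.1.* By equivariance take $\Gamma=I$. The cases $\epsilon=0$ and $\epsilon=1$ are trivial. Otherwise let $R=(P\wedge Q)/(1-\epsilon)$, and write $P=(1-\epsilon)R+\epsilon P_1$. Generate $X\sim P$ using a label $B\sim\mathrm{Bernoulli}(\epsilon)$ that indicates the component $P_1$.

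Fix a unit vector $v$. Put $\zeta=v^TZ$, $\pi=\mathbb P(B=1\mid Y)$ and $\zeta_j=\mathbb E(\zeta\mid Y,B=j)$. The law of total variance gives
$$v^TM_P(I)v=(1-\epsilon)\,v^TM_R(I)v+\epsilon\,v^TM_{P_1}(I)v+\mathbb E\big[\pi(1-\pi)(\zeta_1-\zeta_0)^2\big].$$
The middle term lies in $[0,\epsilon]$. By the conditional Jensen inequality, the last term is at most
$$2\,\mathbb E[\pi\zeta_1^2]+2\,\mathbb E[\pi(1-\pi)\zeta_0^2]\le2\,\mathbb E[B\zeta^2]+2\,\mathbb E[\pi(1-B)\zeta^2].$$
The weights $B$ and $\pi(1-B)$ lie in $[0,1]$ and have mean at most $\epsilon$. The variable $\zeta$ is standard normal whatever $P$ is. So (11) gives
$$0\le v^TM_P(I)v-(1-\epsilon)\,v^TM_R(I)v\le C_0\omega(\epsilon).$$
The same holds for $Q$, which proves the bound for $M$. The bound for $J$ is equivalent to it by (3).

For the smoothed version, use $J_P(\Gamma)=J_{P*N_{\Gamma_0}}(\Gamma-\Gamma_0)$ and $(\Gamma-\Gamma_0)^{-1}\preceq2\Gamma^{-1}$. For continuity, fix a small $t>0$ and write $J_P(\Gamma)=J_{P*N_{\Gamma-tI}}(tI)$. The law $P*N_{\Gamma-tI}$ is continuous in $\Gamma\succ tI$ in total variation, so the first part applies. ∎

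*Proof of Lemma 6.2.* Both $r$ and $\partial_ir$ solve $\partial_{t_j}f=\frac12\partial_j^2f$. Direct differentiation gives
$$\Big(\partial_{t_j}-\frac12\partial_j^2\Big)\frac{(\partial_ir)^2}r=-r\,(\partial_i\partial_j\log r)^2 .$$
Here $\int(\partial_ir)^2/r\le1/t_i$, and
$$\partial_i\partial_j\log r=\frac{\mathrm{Cov}(Z_i,Z_j\mid Y)-\mathbb I\{i=j\}}{\sqrt{t_it_j}} .$$
The last function has a fourth moment under $r$ that is locally bounded in $t$. Since the laws $r$ are locally tight in $t$, the integral $\int r(\partial_i\partial_j\log r)^2$ is finite and continuous in $t$.

Multiply the differential identity by $\chi(y/\lambda)$, where $\chi$ is a smooth cutoff equal to $1$ near the origin. Integrate in $y$ and over an interval of $t_j$, and let $\lambda\to\infty$. After integration by parts, the term with $\partial_j^2$ is $O(\lambda^{-2})$. This proves the formula.

For $p=1$ the formula gives $t^2|J_R'(t)|=\mathbb E(\mathrm{Var}(Z\mid Y)-1)^2\le4$. Also $M_R(t)/t=1-tJ_R(t)$ and $tJ_R(t)\le1$. So the derivative of $M_R(t)/t$ with respect to $\log t$ is at most $5$ in absolute value. ∎

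*Proof of Lemma 6.3.* Rotate so that $P$ is a product law. Let $Y=X+\sqrt tZ$. Let $f,r$ be the densities of $Y$ under $P,R$, and let $\hat x_P,\hat x_R$ be the two posterior means. Then $\hat x_R-\hat x_P=t\nabla\log(r/f)$. Put $\xi=X-\hat x_P(Y)$. Orthogonality under $R$ gives
$$\mathbb E_R\,\xi\xi^T=M_R(tI)+\mathbb E_R(\hat x_R-\hat x_P)(\hat x_R-\hat x_P)^T .$$
The Frobenius norm of the last matrix is at most its trace. By (3),
$$\|J_R(tI)-J_P(tI)\|_F\le t^{-2}\|\mathbb E_R\,\xi\xi^T-\mathbb E_P\,\xi\xi^T\|_F+\int r\,\|\nabla\log(r/f)\|^2. \tag{12}$$

Under $P$, the coordinates $\xi_i=-\sqrt t\,(Z_i-\mathbb E(Z_i\mid Y_i))$ are independent and centered, with sub-Gaussian norms $O(\sqrt t)$. Let $\|B\|_F=1$ and $q=\xi^TB\xi-\mathbb E_P\xi^TB\xi$. For such a vector, the Hanson–Wright inequality [25] states that
$$\mathbb P(|q|>st)\le2\exp\big(-c\min(s^2,\,s/\|B\|_{\rm op})\big),\qquad s>0 .$$
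Hence $\mathbb E_Pe^{|q|/(Ct)}\le2$. The weight $w=1-(1-\epsilon)\frac{dR}{dP}(X)$ lies in $[0,1]$ and has mean $\epsilon$, and $\mathbb E_Rq=-\mathbb E_P[wq]/(1-\epsilon)$. By (11), the first term on the right of (12) is at most $C\omega(\epsilon)/t$.

For the second term, the heat equation gives
$$\Big(\partial_t-\frac12\sum_j\partial_j^2\Big)\Big(r\log\frac rf\Big)=-\frac12\,r\,\Big\|\nabla\log\frac rf\Big\|^2 .$$
Since $r/f\le1/(1-\epsilon)\le2$, we have $|r\log(r/f)|\le2f$, and the cutoff argument of Lemma 6.2 applies. The relative entropy $\int r\log(r/f)$ lies between $0$ and $\log\frac1{1-\epsilon}$ at every $t$. Therefore
$$\int_{t_0}^{t_1}\!\int r\,\|\nabla\log(r/f)\|^2\,dy\,dt\le2\log\frac1{1-\epsilon}\le4\epsilon .$$
Integrating (12) over $t$ completes the proof. ∎
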